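# A Complete Class Theorem for Thompson Sampling in Finite-Armed Structured Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that in a two-armed structured bandit every policy is dominated, up to a factor of two, by Thompson sampling. For any parameter set, any policy and any finite or infinite horizon, there is one prior under which Thompson sampling has at most twice the regret of that policy at every parameter. With more arms the factor depends only on the gaps. We also obtain horizon-free priors that give logarithmic regret everywhere, and finite regret wherever a given consistent policy has finite regret. In general these priors must put mass slightly outside the parameter set. For priors that do not, a uniform rate $g(n)$ can be guaranteed exactly when $\sum_n 1/(ng(n))<\infty$.

## 1 Introduction

In a structured bandit the vector $\theta$ of mean rewards is known to lie in a set $\Theta$. Pulling one arm may then reveal enough about the others for the regret to stay finite forever. Lattimore and Munos [14] showed that their optimistic algorithm UCB-S has at most logarithmic regret for every $\Theta$. It has finite regret at a parameter $\theta$ with best arm $i^*$ provided that, for some $\varepsilon>0$,
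$$\lambda\in\Theta\ \text{ and }\ |\lambda_{i^*}-\theta_{i^*}|<\varepsilon\quad\Longrightarrow\quad i^*\text{ is the best arm of }\lambda. \tag{1}$$

They left two questions that concern us here. One is how to define Thompson sampling for a general $\Theta$, where there is no evident prior. The other is how to treat the *ambiguous* parameters, at which (1) fails but finite regret can still be bought by accepting more regret elsewhere.

For example, let $\Theta=\{(1,0)\}\cup\{(1-x,1):0<x\le1\}$. Condition (1) fails at $(1,0)$. A purpose-built algorithm nevertheless has finite regret there, and regret $O(x^{-1}\log\log x^{-1})$ at $(1-x,1)$ as $x\to0$ [14, Thm. 13]. Another structure, or another trade-off, would seem to need another algorithm.

Our main contribution is to show that choosing a trade-off amounts to choosing a prior. With two arms, whatever any policy achieves across $\Theta$ is achieved within a factor of two by unmodified Thompson sampling. With more arms the factor depends on the gaps, but not on the structure, the policy or the horizon. In particular, if some policy has finite regret on all of $\Theta$, then so does Thompson sampling with some prior. We then treat structures in which finite and logarithmic regret coexist, and determine the price of keeping the prior inside $\Theta$.

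The results have the form of Wald's complete class theorems [19], with Thompson sampling in place of Bayes-optimal policies. The closest earlier work is Bayesian. Guha and Munagala [8] proved for two arms, and Sellke and Valiant [18] for any number, that Thompson sampling makes at most twice as many mistakes as any other policy. In their setting the arms are independent, and mistakes are averaged over the prior. Here the arms are arbitrarily dependent and the comparison holds at each parameter.

Frequentist results for Thompson sampling with an informative prior cover more special cases. Bubeck and Liu [1] obtained finite regret when the best mean and a bound on the gap are known, which is the setting of [2]. Gopalan et al. [7] gave high-probability logarithmic bounds for finitely supported priors, and Liu and Li [16] analysed problems with two models. For general structures the algorithm has usually been altered, by adding confidence sets [9], tilting the likelihood [22], recomputing the belief in each round [21], or using a profile likelihood [20]. Among other algorithms, OSSB [3] is asymptotically optimal under regularity assumptions, and CROP [11] has finite regret whenever possible for finite $\Theta$. None of these results compares an algorithm with an arbitrary policy at every parameter.

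## 2 Notation

**General.** We write $C$ for universal constants, which may change between lines, $(x)_+$ for $\max\{x,0\}$, and $e_i$ for the $i$th unit vector. The probability measures on a compact metric space carry the weak topology, in which they form a compact metrisable set.

**Bandits.** There are $K\ge2$ arms, and $\Theta\subseteq[0,1]^K$ is an arbitrary non-empty set in which each $\theta$ has a unique best arm $i^*=i^*(\theta)$. The gaps are $\Delta_j=\theta_{i^*}-\theta_j$, and $\Delta_{\min}=\min_{j\ne i^*}\Delta_j$. The $s$th pull of arm $i$ returns $X_{i,s}\sim\mathcal N(\theta_i,1)$, independently of everything else.

The arm pulled in round $t$ is $I_t$, and $T_i(t)$ counts the pulls of $i$ in the first $t$ rounds. During round $t$ we write $\hat\mu_i$ for the average of the first $T_i(t-1)$ rewards of arm $i$, or $0$ if there are none. The regret and the number of mistakes are
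$$R_n=\sum_{t=1}^n\Delta_{I_t},\qquad M_n=\sum_{t=1}^n\mathbb 1\{I_t\ne i^*\},$$
where $n=\infty$ is allowed. Note that $\Delta_{\min}M_n\le R_n\le M_n$. Policies may be randomised, and $\mathbb E^{\mathcal A}_\theta$ is the expectation under policy $\mathcal A$ and parameter $\theta$.

For any policy, and any event $E$ determined by the first $n$ rounds, the Bretagnolle–Huber inequality [15, Thm. 14.2 and Lem. 15.1] gives
$$\mathbb P_x(E)+\mathbb P_y(E^c)\ge\tfrac12\exp\Big(-\tfrac12\sum_i(x_i-y_i)^2\,\mathbb E_xT_i(n)\Big). \tag{2}$$
We also use the maximal inequality $\mathbb P(\max_{s\le N}|S_s|\ge u)\le2e^{-u^2/2N}$ for partial sums of independent standard normals.

## 3 Thompson Sampling

A *model* is a pair $(x,a)$ with $x\in[0,1]^K$ and $a\in\arg\max_ix_i$. The label $a$ only serves to break ties. A *prior* is a probability measure on models.

> **Algorithm 1** Thompson sampling
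>
> 1. **Input:** prior $\pi$
> 2. **for** $t=1,2,\dots$ **do**
> 3. $\quad$ Draw $(\lambda^t,I_t)$ from the posterior, which is proportional to $\exp\big(-\frac12\sum_iT_i(t-1)(x_i-\hat\mu_i)^2\big)\,\pi(dx,da)$
> 4. $\quad$ Pull arm $I_t$

We write $\mathbb E^\pi_\theta$ for expectations under this policy. Let $\bar\Theta$ be the closure of $\{(\theta,i^*(\theta)):\theta\in\Theta\}$. A prior is *well-specified* if it is supported on $\bar\Theta$. For $\delta\in(0,1)$, it is *$\delta$-lowered* if it is supported on models $(x-he_a,a)$ with $(x,a)\in\bar\Theta$ and $0\le h\le\delta(x_a-\max_{j\ne a}x_j)$.

**Remark 1.** The posterior is exact, with no inflated variance or forced exploration. The prior is fixed before the first round.

## 4 Theorems

The first two theorems compare Thompson sampling with an arbitrary policy, which may be tailored to $\Theta$ and to the horizon.

**Theorem 2.** *Let $K=2$. For every policy $\mathcal A$ and every $n\in\mathbb N\cup\{\infty\}$ there is a well-specified prior $\pi$ such that*
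$$\mathbb E^\pi_\theta R_n\le2\,\mathbb E^{\mathcal A}_\theta R_n\qquad\text{for all }\theta\in\Theta.$$

**Theorem 3.** *Let $K\ge2$ and $H(\theta)=\sum_{j\ne i^*}\Delta_j^{-2}\log\log(16/\Delta_j)$. For every policy $\mathcal A$ and every $n\in\mathbb N\cup\{\infty\}$ there is a well-specified prior $\pi$ such that*
$$\mathbb E^\pi_\theta M_n\le C\,H(\theta)\,\big(1+\mathbb E^{\mathcal A}_\theta M_n\big)\qquad\text{for all }\theta\in\Theta.$$

With $n=\infty$, Theorem 2 shows that Thompson sampling attains both bounds in the example of the introduction. Section 7 shows that a gap-dependent factor is unavoidable once $K\ge3$.

Both theorems come from the next one. A *duel* $\mathcal D_{ij}=\mathcal D_{ji}$ is a policy that only pulls arms $i$ and $j$.

**Theorem 4.** *Fix a duel for each pair of arms, and weights $w_1\ge w_2\ge\dots\ge0$. There is a well-specified prior $\pi$ such that for all $\theta\in\Theta$,*
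$$\mathbb E^\pi_\theta\sum_tw_t\mathbb 1\{I_t\ne i^*\}\le2B(\theta),\qquad\text{where}\quad B(\theta)=\sum_{j\ne i^*}\mathbb E_\theta^{\mathcal D_{i^*j}}\sum_tw_t\mathbb 1\{I_t=j\}.$$

When $n=\infty$, Theorems 2 and 3 say nothing about parameters at which $\mathcal A$ has unbounded regret. The next two theorems control those parameters as well, using one prior for all horizons.

**Theorem 5.** *For every $\delta\in(0,1)$ there is a $\delta$-lowered prior $\pi$ such that the following hold for all $\theta\in\Theta$, with $\Gamma=\frac{K}{\delta\Delta_{\min}}\log^2\frac{e}{\delta\Delta_{\min}}$.*

1. $\displaystyle\limsup_{n\to\infty}\mathbb E^\pi_\theta R_n/\log n\le\sum_{j\ne i^*}2/\Delta_j$.
2. $\displaystyle\mathbb E^\pi_\theta R_n\le C\sum_{j\ne i^*}\frac{\log(en)}{\Delta_j}+C\Gamma$ *for all $n$.*
3. *If $\theta$ satisfies (1) with $\varepsilon\le1$, then* $\displaystyle\mathbb E^\pi_\theta R_\infty\le C\sum_{j\ne i^*}\frac1{\Delta_j}\log\frac{eK}{\delta\varepsilon\Delta_{\min}}+C\Gamma$.

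Parts 2 and 3 have the form of the two guarantees for UCB-S, with a larger additive term. The constant in part 1 is that of Lai and Robbins [13]. A different prior also covers ambiguous parameters. Call a policy *consistent* if for each $\theta\in\Theta$ its expected regret is $O(n^p)$ for some $p<1$.

**Theorem 6.** *For every consistent policy $\mathcal A$ and every $\delta\in(0,1)$, there is a $\delta$-lowered prior $\pi$ such that for all $\theta\in\Theta$, part 1 of Theorem 5 holds and*
$$\mathbb E^{\mathcal A}_\theta R_\infty<\infty\quad\Longrightarrow\quad\mathbb E^\pi_\theta R_\infty<\infty.$$

## 5 Proof of Theorems 2, 3 and 4

We first prove an inequality on average over the prior that the algorithm uses. A fixed-point argument then produces a prior for which it holds pointwise.

**Lemma 7.** *In the setting of Theorem 4, every finitely supported prior $\nu$ on $\Theta$ satisfies*
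$$\sum_\theta\nu(\theta)\,\mathbb E^\nu_\theta\sum_tw_t\mathbb 1\{I_t\ne i^*\}\le2\sum_\theta\nu(\theta)B(\theta).$$

*Proof.* Draw $\theta\sim\nu$. Run Thompson sampling and all the duels on the same array $(X_{i,s})$, giving each duel an independent random seed. Let $\mathcal F_t$ be generated by these seeds and the first $t$ rounds of Thompson sampling. Given $\mathcal F_{t-1}$, the arms $I_t$ and $i^*$ are independent and have the same law $(p_{t,k})_k$, as in [17].

Fix a pair $\{i,j\}$ and let $J_1,J_2,\dots$ be the arms pulled by its duel. Before round $t$, replay the duel until it first requests a reward that Thompson sampling has not yet seen. (A similar replay is used for delayed feedback in [10].) Let $\sigma_t$ be the index of this step and $A_t=J_{\sigma_t}$ the arm requested. Both are $\mathcal F_{t-1}$-measurable. The sequence $\sigma_t$ is non-decreasing, and $\sigma_t\le t$ because only $t-1$ rewards have been seen.

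Rewards of an arm are read in order, so the requested reward is $X_{A_t,T_{A_t}(t-1)+1}$. Hence $I_t=A_t$ implies $\sigma_{t+1}>\sigma_t$. Therefore
$$\mathbb E\sum_tw_t\,p_{t,i}p_{t,j}\overset{(a)}=\mathbb E\sum_tw_t\mathbb 1\big\{I_t=A_t,\ i^*\in\{i,j\}\setminus\{A_t\}\big\}\overset{(b)}\le\mathbb E\sum_sw_s\mathbb 1\big\{i^*\in\{i,j\}\setminus\{J_s\}\big\}.$$
Here (a) holds by conditional independence, whichever of the two arms $A_t$ is. For (b), the rounds with $I_t=A_t$ have distinct values of $\sigma_t$, and $w_t\le w_{\sigma_t}$.

Summed over all pairs, the right side equals $\sum_\theta\nu(\theta)B(\theta)$. The result follows because $\mathbb P(I_t\ne i^*\mid\mathcal F_{t-1})=2\sum_{i<j}p_{t,i}p_{t,j}$. ∎

**Lemma 8.** *Let $\mathcal P$ be a non-empty convex set of finitely supported probability measures on a compact metric space. For each atom $\omega$ of a member of $\mathcal P$, let $G(\omega,\cdot)$ be a lower semicontinuous function from probability measures to $(-\infty,\infty]$. Suppose that $\sum_\omega\nu(\omega)G(\omega,\nu)\le0$ for all $\nu\in\mathcal P$. Then some $\rho$ in the closure $\bar{\mathcal P}$ satisfies $\sum_\omega\nu(\omega)G(\omega,\rho)\le0$ for all $\nu\in\mathcal P$.*

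*Proof.* We use Fan's lemma [5, Lem. 1]. It states that compact sets $S_\nu$ in a Hausdorff topological vector space, indexed by points $\nu$ of that space, have a common point if $\operatorname{conv}\{\nu_1,\dots,\nu_k\}\subseteq\bigcup_lS_{\nu_l}$ for every finite family of indices.

The sets $S_\nu=\{\rho\in\bar{\mathcal P}:\sum_\omega\nu(\omega)G(\omega,\rho)\le0\}$ are compact. If $\rho=\sum_l\alpha_l\nu_l$ is a convex combination with positive coefficients, then $\rho\in\mathcal P$, so $\sum_l\alpha_l\sum_\omega\nu_l(\omega)G(\omega,\rho)\le0$. Hence $\rho\in S_{\nu_l}$ for some $l$. ∎

*Proof of Theorem 4.* Let $\mathcal P$ consist of the finitely supported priors on $\{\theta\in\Theta:B(\theta)<\infty\}$, viewed as measures on $\bar\Theta$. If this set is empty there is nothing to prove. The function
$$G(\theta,\pi)=\mathbb E^\pi_\theta\sum_tw_t\mathbb 1\{I_t\ne i^*\}-2B(\theta)$$
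is lower semicontinuous in $\pi$ by Lemma 14 in the appendix. Lemma 7 verifies the hypothesis of Lemma 8. Now take $\nu$ to be a point mass in its conclusion. ∎

*Proof of Theorem 2.* With two arms, $\mathcal A$ is itself a duel and $R_n=\Delta_{\min}M_n$. Apply Theorem 4 with $w_t=\mathbb 1\{t\le n\}$. ∎

Theorem 3 follows from Theorem 4, with the same weights, and the next lemma.

**Lemma 9.** *For every policy $\mathcal A$ and pair $\{i,j\}$ there is a duel with the following property. If $i^*(\theta)=i$ and $L=\Delta_j^{-2}\log\log(16/\Delta_j)$, then for all $n\le\infty$,*
$$\mathbb E_\theta^{\mathcal D_{ij}}T_j(n)\le CL\,(1+\mathbb E^{\mathcal A}_\theta M_n).$$
*The same holds with $i$ and $j$ exchanged.*

*Proof.* **Step 1: A test derived from $\mathcal A$.** For an arm $a$ and $k,s\ge1$, consider the event $\{T_a(s+k)\ge s\}$ under $\mathcal A$. It says that the $s$th pull of $a$ precedes the $(k+1)$th pull among the other arms. Let $Q^a_{k,s}(x;y)$ be its probability when arm $a$ returns the sequence $y$ and the other arms have means given by $x$. This depends on $y$ only through $y_1,\dots,y_{s-1}$.

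The event is decided after at most $k$ rewards from the other arms. For $x,x'\in[0,1]^K$, each such reward multiplies the second moment of the likelihood ratio by at most $e$. By Cauchy–Schwarz,
$$Q^a_{k,s}(x;y)^2\le e^k\,Q^a_{k,s}(x';y). \tag{3}$$

**Step 2: The duel.** It proceeds in stages $k=1,2,4,\dots$, each made of two parts that use fresh rewards.

- *Comparison.* For $r=1,2,\dots$, pull both arms $k2^r$ times. Stop when the two averages in the current batch differ by at least $b_r=2\sqrt{(4+2\log r)2^{-r}}$. Call the arm $a$ with the larger average the leader. (Such doubling tests are standard [12].)
- *Run.* Pull $a$ repeatedly, and let $y$ be the rewards of this run. Make the $s$th pull only if $Q^a_{k,s}(0;y)\ge e^{-k}/4$. Otherwise begin the next stage.

A comparison takes at least $k$ rounds. So only the pulls $s\le n-k$ of a run can fall within the horizon.

**Step 3: Comparisons.** The difference of the averages in batch $r$ has variance $2/(k2^r)$. It falls $b_r$ below its mean with probability at most $e^{-4k}r^{-2}$. Hence $j$ becomes the leader with probability at most $2e^{-4k}$.

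The sequence $b_r$ decreases, and the first $r_0$ with $b_{r_0}\le\Delta_j/2$ satisfies $2^{r_0}\le CL$. Each batch $r\ge r_0$ ends the comparison with probability at least $1-e^{-4}$. So the comparison has expected length at most $CkL$.

**Step 4: Runs of arm $j$.** By (3), the $s$th pull is made only if $Q^j_{k,s}(\theta;y)\ge e^{-3k}/16$. By Markov's inequality, the expected length of the run within the horizon is at most
$$16e^{3k}\sum_{s\le n-k}\mathbb P^{\mathcal A}_\theta\big(T_j(s+k)\ge s\big)\le16e^{3k}\,\mathbb E^{\mathcal A}_\theta M_n.$$
Multiplying by $2e^{-4k}$ and summing over stages gives at most $C\,\mathbb E^{\mathcal A}_\theta M_n$.

**Step 5: Runs of arm $i$.** Let $q(y)$ be the probability under $\mathcal A$ and $\theta$ that $M_n\le k$, given that arm $i$ returns $y$. Then $Q^i_{k,s}(\theta;y)\ge q(y)$ for all $s\le n-k$. By (3), the run lasts until the horizon if $q(y)\ge1/2$. By Markov's inequality, $q(y)<1/2$ has probability at most $2\mathbb P^{\mathcal A}_\theta(M_n>k)$.

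Thus stage $2k$ begins within the horizon with probability at most $2e^{-4k}+2\mathbb P^{\mathcal A}_\theta(M_n>k)$. The comparisons therefore contribute at most
$$CL\Big(1+\sum_{k\in\{1,2,4,\dots\}}k\big(e^{-4k}+\mathbb P^{\mathcal A}_\theta(M_n>k)\big)\Big)\le CL\,(1+\mathbb E^{\mathcal A}_\theta M_n).$$
Adding the bound from Step 4 completes the proof. ∎

## 6 Proof of Theorems 5 and 6

The main difficulty is that unlucky rewards from the best arm can cause it to be neglected for a long time. Such rewards are exponentially more likely under a lowered model than under the true one. A Bayesian bound for the lowered model therefore becomes a summable bound for the true one.

Let $\Omega$ be the closure of
$$\Omega_0=\{(\theta,i^*(\theta),s):\theta\in\Theta,\ 0<s\le\Delta_{\min}(\theta)\}.$$
To $(\theta,a,s)\in\Omega$ and a bit $b$ we associate the model $(\theta-b\delta se_a,a)$. A probability measure $\nu$ on $\Omega$, together with an independent fair bit, defines a $\delta$-lowered prior. We write $\mathbb E^\nu_\theta$ for Thompson sampling with this prior. The posterior sample is regarded as a point of $\Omega\times\{0,1\}$, with first component $\xi^t$. Thus $\lambda^t$ and $\xi^t$ agree except possibly in coordinate $I_t$.

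Let $f(t)=1+\log t+4\log\log(et)$, so that $f(t)\le5\log(et)\le10\sqrt t$. Define
$$F_t(x)=\mathbb 1\big\{\exists i:T_i(t-1)(x_i-\hat\mu_i)^2>2f(t)\big\},\qquad V=\sum_{t=1}^\infty F_t(\lambda^t),$$
$$D(s)=\sum_{t=1}^\infty\big(\theta_{i^*}-\lambda^t_{I_t}-2s\big)_+,\qquad u(s)=\frac{\delta s}{\log^2(e/\delta s)}.$$
So $V$ counts implausible samples, and $D(s)$ measures how much the samples underestimate the best mean.

**Lemma 10.** *Every finitely supported $\nu$ on $\Omega_0$ satisfies*
$$\sum_{(\theta,a,s)}\nu(\theta,a,s)\,\mathbb E^\nu_\theta\big[V+u(s)D(s)\big]\le CK.$$

*Proof.* Let $\bar{\mathbb E}$ be the expectation when $(\theta,a,s,b)$ is drawn from the prior and the rewards have means $x=\theta-bhe_a$, where $h=\delta s$. We must bound a conditional expectation given $b=0$. Conditioning on either value of $b$ at most doubles the expectation of a non-negative variable.

Given the past, the truth and the sample are independent and identically distributed. Hence $\bar{\mathbb E}V=\bar{\mathbb E}\sum_tF_t(x)\le CK$ by Lemma 15 in the appendix.

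Write $N=T_a(t-1)$. Since $\lambda^t_{I_t}\ge\lambda^t_a$, the $t$th term of $u(s)D(s)$ is at most $1$ if $N=0$, and otherwise at most
$$u(s)(\theta_a-\hat\mu_a-s)_++u(s)(\hat\mu_a-\lambda^t_a-s)_+. \tag{4}$$

For the first summand we change measure from $b=0$ to $b=1$. When $z=\theta_a-\hat\mu_a-s$ is positive, the likelihood ratio is
$$\exp\big(Nh(\hat\mu_a-\theta_a+h/2)\big)\le\exp(-Nhz-Nh^2/2).$$
So the summand may be replaced by
$$u(s)\,z\,e^{-Nhz-Nh^2/2}\overset{(a)}\le\frac{e^{-Nh^2/2}}{N\log^2(e/h)}\overset{(b)}\le\frac{16}{N\log^2(eN)}+e^{-\sqrt N/2}, \tag{5}$$
where (a) uses $ze^{-Nhz}\le1/(Nh)$, and (b) follows by separating the cases $h\le N^{-1/4}$ and $h>N^{-1/4}$.

For the second summand of (4), put $y=\hat\mu_a-\lambda^t_a$. The same two cases, with $s(y-s)_+\le\min\{y^2/4,\ y^4/s^2\}$, give
$$u(s)(y-s)_+\le\frac{4y^2}{\log^2(eN)}+\sqrt N\,y^4. \tag{6}$$

Let $\psi(N,y)$ be the sum of the right sides of (5) and (6), and let $\psi(0,y)=1$. The contribution of $u(s)D(s)$ is at most twice
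$$\bar{\mathbb E}\sum_t\psi\big(T_a(t-1),\hat\mu_a-\lambda^t_a\big)\overset{(a)}=\bar{\mathbb E}\sum_t\psi\big(T_{I_t}(t-1),\hat\mu_{I_t}-x_{I_t}\big)\overset{(b)}\le K\Big(1+\sum_{N\ge1}\mathbb E\psi(N,\zeta_N)\Big)\overset{(c)}\le CK,$$
where $\zeta_N\sim\mathcal N(0,1/N)$. Here (a) exchanges the truth and the sample. (b) holds because each pair $(i,N)$ occurs at most once as $(I_t,T_{I_t}(t-1))$. (c) uses $\mathbb E\zeta_N^2=1/N$ and $\mathbb E\zeta_N^4=3/N^2$. ∎

*Proof of Theorem 5.* Apply Lemma 8 to all finitely supported measures on $\Omega_0$, using Lemmas 10 and 14. This gives a $\delta$-lowered prior under which, for all $\theta\in\Theta$ and $0<s\le\Delta_{\min}$,
$$\mathbb E_\theta V\le CK,\qquad\mathbb E_\theta D(s)\le CK/u(s). \tag{7}$$

Fix $\theta$, an arm $j\ne i^*$ and $\gamma\in(0,\Delta_j/2)$. Let $Z_j(\gamma)$ count the rounds in which $I_t=j$ and at least one of the following holds:
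$$T_j(t-1)=0,\qquad F_t(\lambda^t)=1,\qquad\lambda^t_j<\theta_{i^*}-\gamma,\qquad\hat\mu_j>\theta_j+\gamma.$$
In any other round with $I_t=j$ we have $\lambda^t_j-\hat\mu_j\ge\Delta_j-2\gamma$, and hence $1\le T_j(t-1)\le2f(t)/(\Delta_j-2\gamma)^2$. So on every sample path,
$$T_j(n)\le Z_j(\gamma)+\frac{2f(n)}{(\Delta_j-2\gamma)^2}\qquad\text{for all }n. \tag{8}$$

There are at most $D(s)/s$ rounds of the third kind when $s\le\gamma/3$. The expected number of the fourth kind is at most $\sum_{N\ge1}e^{-N\gamma^2/2}\le2/\gamma^2$. Thus $\mathbb E_\theta Z_j(\gamma)<\infty$, and part 1 follows from (8) by letting $\gamma\to0$.

Now put $Z_j=Z_j(\Delta_j/4)$, $Z=\sum_{j\ne i^*}Z_j$ and $s=\Delta_{\min}/16$. Each round of the third kind adds at least $\Delta_j/8$ to $D(s)$. By (7),
$$\mathbb E_\theta\sum_{j\ne i^*}\Delta_jZ_j\le K+\mathbb E_\theta V+8\,\mathbb E_\theta D(s)+\sum_{j\ne i^*}\frac{32}{\Delta_j}\le C\Gamma.$$
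By (8), for all $n$ and $t$,
$$R_n\le\sum_{j\ne i^*}\Big(\Delta_jZ_j+\frac{8f(n)}{\Delta_j}\Big),\qquad T_{i^*}(t-1)\ge t-1-Z-\frac{8Kf(t)}{\Delta_{\min}^2}. \tag{9}$$
The first inequality proves part 2.

For part 3, consider a mistake in a round with $F_t(\lambda^t)=F_t(\theta)=0$. The vector $\xi^t$ is a limit of parameters whose best arm is $I_t\ne i^*$. By (1),
$$|\lambda^t_{i^*}-\theta_{i^*}|=|\xi^t_{i^*}-\theta_{i^*}|\ge\varepsilon,$$
which forces $T_{i^*}(t-1)\le8f(t)/\varepsilon^2$. With $A=8/\varepsilon^2+8K/\Delta_{\min}^2$, inequality (9) gives $t\le1+Z+10A\sqrt t$. Hence $t\le\tau:=2(1+Z)+\lceil400A^2\rceil$, and
$$R_\infty\le R_\tau+V+\sum_tF_t(\theta).$$
The last two terms have expectation at most $CK$. We bound $R_\tau$ by (9), and Jensen's inequality gives
$$\mathbb E_\theta f(\tau)\le5\log(e\,\mathbb E_\theta\tau)\le C\log\frac{eK}{\delta\varepsilon\Delta_{\min}}.$$
This proves part 3. ∎

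For Theorem 6 we cover $\Theta$ by compact sets, on each of which a version of (1) holds. The idea is borrowed from the work of Dembo and Peres [4] on hypothesis testing.

Let $P_m$ be the set of $x\in[0,1]^K$ whose best arm leads by at least $1/m$ and for which $\mathbb E^{\mathcal A}_xM_n\le mn^{1-1/m}$ for all finite $n$. Let $P'_m=\{x\in P_m:\mathbb E^{\mathcal A}_xM_\infty\le m\}$. Both families increase with $m$, and the sets are compact because $\mathbb E^{\mathcal A}_xT_j(n)$ is continuous in $x$. By consistency the $P_m$ cover $\Theta$. The $P'_m$ cover the parameters at which $\mathcal A$ has finite regret.

**Lemma 11.** *For each $m$ there is an $\varepsilon_m>0$ such that $|x_i-y_i|\ge\varepsilon_m$ whenever $x\in P'_m$, $y\in P_m$ and $i=i^*(x)\ne i^*(y)$.*

*Proof.* These pairs form a compact set, so it is enough to rule out $x_i=y_i$. In that case (2) and Markov's inequality would give
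$$\tfrac12e^{-m/2}\le\mathbb P_x(T_i(n)<n/2)+\mathbb P_y(T_i(n)\ge n/2)\le2m/n+2mn^{-1/m},$$
which fails for large $n$. ∎

*Proof of Theorem 6.* Choose integers $t_1<t_2<\cdots$ such that $8f(t)/\varepsilon_m^2<t/2$ for all $t\ge t_m$. Fix $m_0$ and $\theta^\circ\in\Theta\cap P_{m_0}$. Let $\mathcal P$ consist of the finitely supported $\nu$ on $\Omega_0$ with
$$\nu(\theta\notin P_m)\le2^{-m}/t_{m+1}\qquad\text{for all }m\ge m_0,$$
and define
$$W=\sum_{m\ge m_0}\ \sum_{t_m\le t<t_{m+1}}\mathbb 1\{\xi^t\notin P_m\}.$$

For $\nu\in\mathcal P$ we have $\bar{\mathbb E}W\le1$, since under $\bar{\mathbb E}$ each sample is distributed according to the prior. The terms of $W$ are lower semicontinuous because $P_m$ is closed. By Lemmas 8, 10 and 14, there is a $\rho$ with
$$\sum_{(\theta,a,s)}\nu(\theta,a,s)\,\mathbb E^\rho_\theta\big[V+u(s)D(s)+W\big]\le CK\qquad\text{for all }\nu\in\mathcal P.$$

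Each $\theta\in\Theta$ lies outside only finitely many $P_m$. So every point of $\Omega_0$ is an atom of some $\nu\in\mathcal P$, obtained by putting most of the mass on $\theta^\circ$. Hence $V$, $D(s)$ and $W$ have finite expectation for every $\theta\in\Theta$ and $0<s\le\Delta_{\min}$. This is all that was needed for part 1 of Theorem 5, and it also gives $\mathbb E^\rho_\theta Z<\infty$.

Now let $\theta\in\Theta\cap P'_k$ with $k\ge m_0$. Consider a mistake in a round $t\in[t_m,t_{m+1})$ with $m\ge k$. Suppose that $\xi^t\in P_m$ and $F_t(\lambda^t)=F_t(\theta)=0$, which excludes only finitely many rounds in expectation. Then $I_t=i^*(\xi^t)$, so Lemma 11 gives $|\lambda^t_{i^*}-\theta_{i^*}|\ge\varepsilon_m$. Therefore
$$T_{i^*}(t-1)\le8f(t)/\varepsilon_m^2<t/2.$$
By (9) this implies $t\le4(1+Z)+CK^2/\Delta_{\min}^4$, which has finite expectation. ∎

## 7 Lower Bounds

**The factor in Theorem 3.** Let $\Theta=\{(1,1-\Delta,0),\ (1-\Delta,1,1/2)\}$ with $\Delta\le1/2$. Under a well-specified prior arm 3 is never pulled. By (2), the expected numbers of mistakes at the two parameters then sum to at least $\frac12\sum_{t\ge1}e^{-t\Delta^2/2}\ge1/(2\Delta^2)$.

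Another policy pulls arm 3 exactly $N=\lceil64\log(1/\Delta)\rceil$ times, and from then on follows the more likely parameter. After $t$ further rounds it errs with probability at most $\exp(-N/32-t\Delta^2/8)$, so it makes at most $N+9$ mistakes in expectation. The factor $\Delta^{-2}$ is therefore necessary up to a logarithm.

**Well-specified priors without a horizon.** The next two results show that parts 3 and 2 of Theorem 5 fail without lowering.

**Theorem 12.** *Let $\Theta=\{\theta,\theta'\}$ with $\theta=(1/2,0)$ and $\theta'=(1/2,1)$, so that $\theta'$ satisfies (1). No well-specified prior gives both finite regret at $\theta'$ and sublinear regret at $\theta$.*

*Proof.* Both parameters need positive mass. In the notation of Lemma 7,
$$\pi(\theta)\,\mathbb E^\pi_\theta M_n=\mathbb E\sum_{t\le n}p_{t,1}p_{t,2}=\pi(\theta')\,\mathbb E^\pi_{\theta'}M_n.$$
Finite regret at $\theta'$ would thus imply finite regret at $\theta$. Since $\theta_1=\theta'_1$, this contradicts Lemma 11 applied to Thompson sampling. ∎

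**Theorem 13.**

1. *Let $g>0$ be non-decreasing with $S=\sum_n1/(ng(n))<\infty$. Every $\Theta$ has a well-specified prior with $\mathbb E^\pi_\theta M_n\le CS\,g(n)\sum_{j\ne i^*}\Delta_j^{-2}$ for all $\theta\in\Theta$ and all $n$.*
2. *There is a compact two-armed $\Theta$, with all gaps at least $1/4$, for which every well-specified prior satisfies*
$$\sum_{n=1}^\infty\frac1{n\,\sup_{\theta\in\Theta}\mathbb E^\pi_\theta R_n}<\infty.$$

On the structure in part 2, UCB has regret $O(\log n)$ uniformly in $\theta$. Well-specified Thompson sampling can achieve $O(\log n\,(\log\log n)^2)$ uniformly, but not $O(\log n\log\log n)$.

*Proof of part 1.* Let each duel be UCB on its two arms. It pulls the worse arm $j$ at most $C\Delta_j^{-2}\sum_{t\le n}1/t$ times in expectation by round $n$ [15, Thm. 8.1]. With $w_t=1/g(t)$, summation by parts gives $B(\theta)\le CS\sum_{j\ne i^*}\Delta_j^{-2}$. Apply Theorem 4 and use $M_n\le g(n)\sum_tw_t\mathbb 1\{I_t\ne i^*\}$. ∎

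*Proof of part 2.* For $j\ge1$ put $n_j=2^{200^j}$, $r_j=1/n_j$ and $y_j=1-2^{-j-1}$. Put $r_\infty=0$ and $y_\infty=1$. The structure consists of
$$\theta^0=(1/4,\ 0)\qquad\text{and}\qquad\theta^j=(1/4+r_j,\ y_j)\quad\text{for }1\le j\le\infty.$$
The idea is that under $\theta^0$, nearly all exploration between rounds $n_j^{1/50}$ and $n_j$ is due to samples of $\theta^j$. As in Theorem 12, this is mirrored by mistakes at $\theta^j$, in inverse proportion to its prior mass.

Write $p_j=\pi(\theta^j)$ and $\bar M_n=\sup_\theta\mathbb E^\pi_\theta M_n\ge1/2$. If $p_0=0$, then $\bar M_n=n$, so assume $p_0>0$. Since $R_n\ge M_n/4$ and $\sum_{n_j<n\le n_{j+1}}1/n\le200\log n_j$, it suffices to prove that $\sum_j(\log n_j)/\bar M_{n_j}<\infty$. This follows if every sufficiently large $j$ with $\bar M_{n_j}\le j^2\log n_j$ satisfies
$$\bar M_{n_j}\ge\frac{p_0\log n_j}{4(p_j+j^{-2})}. \tag{10}$$

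Fix such a $j$, and let $n=n_j$ and $m=n^{1/50}=n_{j-1}^4$. "With high probability" means under $\theta^0$ as $j\to\infty$. Let $S_i=S_i(t)$ be the sum of $X_{i,s}-\theta^0_i$ over $s\le T_i=T_i(t)$. The likelihood ratio of $\theta^k$ to $\theta^0$ after $t$ rounds is
$$\ell_k=\exp\big(r_kS_1-r_k^2T_1/2\big)\exp\big(y_kS_2-y_k^2T_2/2\big).$$
By the maximal inequality and the strong law, with high probability
$$|S_1(t)|\le t^{2/3}\text{ for all }t\ge m,\qquad|S_2(t)|\le T_2(t)/4\text{ whenever }T_2(t)\ge\log m. \tag{11}$$

**Step 1: For $v\in\{m,n\}$, with high probability $\log v\le T_2(v)\le23\log v$.**

With high probability, the first $\lfloor\log v\rfloor$ partial sums of the noise of arm 2 all exceed $-\frac14\log v$. In that case $T_2(v)<\log v$ implies $\ell_\infty(v)\ge v^{-3/4}$. The lower bound follows from
$$\mathbb P_{\theta^0}\big(T_2(v)<\log v,\ \ell_\infty(v)\ge v^{-3/4}\big)\le v^{3/4}\,\mathbb P_{\theta^\infty}(M_v\ge v/2)\le2v^{-1/4}j^2\log n\to0.$$

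For the upper bound, suppose that $T_2\ge22\log v$ and $S_2\le T_2/4$. Since $y_k\ge3/4$, the second factor of every $\ell_k$ is then at most $e^{-3T_2/32}\le v^{-2}$. The first factor has expectation one, and the next pull is of arm 2 with probability at most $\sum_{k\ne0}p_k\ell_k/p_0$. So the probability of pulling arm 2 from such a state within $v$ rounds is at most $1/(p_0v)$. Together with (11), this proves the upper bound.

Let $E_t$ be the event that
$$\log m\le T_2(t)\le23\log n,\qquad|S_1(t)|\le t^{2/3},\qquad|S_2(t)|\le T_2(t)/4.$$
With high probability, $E_t$ holds for all $m\le t<n$ and $T_2(n)-T_2(m)\ge\log n-23\log m\ge\frac12\log n$. Hence for large $j$,
$$\sum_{t=m}^{n-1}\mathbb P_{\theta^0}(E_t,\ I_{t+1}=2)\ge\tfrac14\log n. \tag{12}$$

**Step 2: For large $j$ and $m\le t<n$, on $E_t$ we have $\ell_k\le j^{-2}\ell_j$ for all $k\notin\{0,j\}$.**

For $k\ge j$ we have $|r_kS_1-r_k^2T_1/2|\le1$. So for $k>j$,
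$$\log(\ell_k/\ell_j)\le2+(y_k-y_j)\big(S_2-\tfrac12(y_k+y_j)T_2\big)\le2-2^{-j-3}\log m.$$
For $1\le k<j$ we have $r_k\ge m^{-1/4}\ge t^{-1/4}$ and $T_1\ge t/2$. Thus $r_kS_1-r_k^2T_1/2\le-r_k^2t/8\le-\sqrt m/8$, and
$$\log(\ell_k/\ell_j)\le1+23\log n-\sqrt m/8.$$
Since $\log m=4\cdot200^{j-1}\log2$, both bounds are eventually below $-2\log j$.

**Step 3: Change of measure.** Let $\Lambda=\sum_{k\ne0}p_k\ell_k$. Then
$$\mathbb P_{\theta^j}(I_{t+1}=1)\overset{(a)}\ge\mathbb E_{\theta^0}\Big[\mathbb 1_{E_t}\frac{\ell_j\,p_0}{p_0+\Lambda}\Big]\overset{(b)}\ge\frac{p_0}{p_j+j^{-2}}\,\mathbb E_{\theta^0}\Big[\mathbb 1_{E_t}\frac{\Lambda}{p_0+\Lambda}\Big]\overset{(c)}=\frac{p_0}{p_j+j^{-2}}\,\mathbb P_{\theta^0}(E_t,\ I_{t+1}=2).$$
Here (a) and (c) use that the posterior mass of $\theta^0$ is $p_0/(p_0+\Lambda)$, and (b) holds because $\Lambda\le(p_j+j^{-2})\ell_j$ by Step 2. Summing over $t$ and using (12) proves (10). ∎

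## 8 Conclusion

The main limitation is that the priors come from a fixed-point theorem, and we have no efficient way to compute them. We also assumed unique best arms, which loses nothing when $K=2$, and Gaussian noise, whereas UCB-S only needs sub-gaussian tails. Theorems 2 and 4 use the noise only through Lemma 14, so they hold for any compact family of positive, jointly continuous reward densities.

We do not know whether the factor two in Theorem 2 can be reduced. Part 2 of Theorem 13 concerns the worst parameter for each horizon, and it remains open whether a well-specified prior can always give $O(\log n)$ regret at each fixed parameter. It would also be interesting to know whether priors far from $\Theta$ can remove the gap-dependent factor from Theorem 3.

## A Technical Lemmas

**Lemma 14.** *Let $\omega\mapsto(x(\omega),a(\omega))$ be a continuous map from a compact metric space to models. For a probability measure $\pi$ on this space, let $\omega_t$ and $Y_t$ be the sample and the reward of Thompson sampling in round $t$. Suppose each $c_t$ is a non-negative lower semicontinuous function of $(\omega_s,Y_s)_{s\le t}$. Then $\pi\mapsto\mathbb E^\pi_\theta\sum_tc_t$ is lower semicontinuous for every $\theta$.*

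*Proof.* Let $\phi$ be the standard normal density and $L_t(\omega)=\prod_{s<t}\phi\big(Y_s-x_{a(\omega_s)}(\omega)\big)$. With respect to $(\pi\otimes\text{Lebesgue})^{\otimes n}$, the first $n$ rounds have density
$$\prod_{t=1}^n\frac{L_t(\omega_t)}{\int L_t\,d\pi}\,\phi\big(Y_t-\theta_{a(\omega_t)}\big).$$
This is jointly continuous in $\pi$ and the history. If $\pi_k\to\pi$, then the densities converge uniformly on compact sets and $\pi_k^{\otimes n}\to\pi^{\otimes n}$. So integrals of compactly supported continuous functions converge. The limit is a probability measure, and hence the laws converge weakly.

By the portmanteau theorem each $\mathbb E^\pi_\theta c_t$ is lower semicontinuous. So is their sum, being the supremum of its partial sums. ∎

**Lemma 15.** *For every policy and every mean vector $x$, we have $\mathbb E_x\sum_{t=1}^\infty F_t(x)\le CK$.*

*Proof.* We use peeling, as in [6]. Fix an arm and a round $t$. Let $f=f(t)\ge1$, and let $S_N$ be the sum of the arm's first $N$ noise terms. Cover $[1,t]$ by at most $1+2f\log t$ intervals of the form $[v,(1+1/f)v]$.

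By the maximal inequality, the probability that $S_N^2>2Nf$ for some $N$ in one such interval is at most
$$2e^{-f^2/(f+1)}\le2e^{1-f}=\frac{2}{t\log^4(et)}.$$
A union bound over intervals and arms gives $\mathbb E_xF_t(x)\le CK/(t\log^2(et))$, which is summable. ∎
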